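\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^\top}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[An additive Helly theorem for semidefinite systems]{An additive Helly theorem for principal subsystems of semidefinite systems}
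\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear matrix inequality of order $n$ can be infeasible although all its proper principal subsystems are feasible, even if it has no variables. We prove a quantitative Helly theorem for such subsystems. If a system in $m$ variables is still strongly infeasible after its off-diagonal entries are multiplied by $\rho\in(0,1)$, then it has a strongly infeasible principal subsystem of order at most
\[
\rho n+(m+1)\Big(7+\ln_+\frac{\rho n}{m+1}\Big),
\]
where $\ln_+$ is the positive part of the logarithm. The classical argument gives about the product of $\rho n$ and $m+1$, and examples require $\min\{n,\rho n+m\}$. In particular, an irreducible infeasible system of order $n>8(m+1)$ becomes weakly feasible when its off-diagonal entries shrink by the fraction $8(m+1)/n$. This is optimal up to the factor $8$.

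The results follow from a Carath\'eodory theorem for the number of nonzero rows of points in a spectrahedron. They extend to arbitrary block partitions, and an approximate version of the Carath\'eodory theorem is algorithmic.
\end{abstract}

\maketitle

\section{Introduction}

An infeasible system of linear inequalities in $m$ variables contains an infeasible subsystem of at most $m+1$ inequalities. This is Helly's theorem. It can also be read off from the theorem of Gleeson and Ryan~\cite{GR}: the irreducible infeasible subsystems (IISs) are the supports of the vertices of an alternative polyhedron, and these vertices have at most $m+1$ nonzero entries. Such short explanations are the basis of infeasibility analysis in linear programming, see~\cite{Chi}.

Kellner, Pfetsch and Theobald~\cite{KPT} introduced IISs for semidefinite systems $A(y)\succeq0$. They assume that $A(y)$ is block-diagonal and form subsystems by deleting blocks; see also~\cite{HMPT}. For a system with a single large block, this gives no information. They point out that one could instead pass to arbitrary principal submatrices, and they leave open how much of the theory survives in that model~\cite[Remark~2.8]{KPT}.

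The difficulty is that rows interact. The feasible set of a principal subsystem is not an intersection of sets attached to its rows, and IISs can be arbitrarily large. For instance, if $J$ is the all-ones matrix of order $n$, then $(n-1)\id-J$ is not positive semidefinite, but all its proper principal submatrices are. This example is, however, very close to being feasible. Two questions suggest themselves: Is every large IIS in few variables almost feasible? And how small an IIS is guaranteed if a system is infeasible by a given margin?

We measure the margin by \emph{damping}, that is, by multiplying all off-diagonal entries by a number $\rho\in(0,1)$. This does not depend on the scaling of the variables, or on a symmetric scaling of rows and columns. For a single matrix ($m=0$), averaging over principal submatrices gives the answer: about $\rho n$ rows are needed. This case has been studied in depth, both for locally positive semidefinite matrices~\cite{ABDLR,BDMS,BDSS} and for random principal submatrices~\cite{BCJ,NV}. For $m$ variables, averaging and Helly's theorem give about $(m+1)\rho n$ rows (Remark~\ref{rem:product}), which says nothing once $\rho\ge1/(m+1)$. We know of no better bound in the literature. The bounds of Barvinok~\cite{Bar} and Pataki~\cite{Pat} control the rank of a certificate of infeasibility, but not its number of nonzero rows.

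We show that the product can be replaced by a sum. If the damped system is strongly infeasible, then the original system has an IIS with at most
\[
\rho n+(m+1)\Big(7+\ln_+\frac{\rho n}{m+1}\Big)
\]
rows, see Theorem~\ref{thm:helly}. Together with the trivial bound $n$, this is optimal up to a constant factor for all $n$, $m$ and $\rho$. It is asymptotically exact if $m+1=o(\rho n)$, see Corollary~\ref{cor:sharp}. In this range a system with $m$ variables thus behaves like a single matrix. The first question is answered in Theorem~\ref{thm:iis}: for an IIS of order $n>8(m+1)$, damping by $\rho=1-8(m+1)/n$ restores weak feasibility.

We work with an arbitrary partition of the rows into blocks, which covers both models of~\cite{KPT}. Variables that occur in only one block position, such as the free entries in a matrix completion problem, need not be counted in $m$.

The core of the paper is Theorem~\ref{thm:sparse}, a semidefinite counterpart of the existence of basic feasible solutions. In its simplest form, it concerns a set of positive semidefinite matrices cut out by $M$ equations. If the set contains a matrix whose correlation matrix has smallest eigenvalue $1-\rho$, then it contains a matrix with $O(\rho n+M)$ nonzero rows. Section~\ref{sec:alg} gives an algorithm that finds such a matrix up to a prescribed error in the equations.

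The proof builds on known ideas. Moving fractional coordinates within the kernel of the constraints goes back to discrepancy theory~\cite{BF,LM} and is related to stochastic localization~\cite{Eld}. Second-order conditions for concave power functions are a standard source of sparsity for vectors~\cite{CXY}. In our setting the constraints are quadratic in the coordinates that are moved. The new point is that their second-order drift can be cancelled by a positive semidefinite correction whose cost depends only on the number of equations.

\section{Principal Subsystems and Damping}\label{sec:prelim}

Let $\sym^n$ denote the real symmetric $n\times n$ matrices, with inner product $A\bullet B=\tr(AB)$. We abbreviate positive semidefinite by psd, and set $[k]\define\{1,\dots,k\}$ and $\ln_+x\define\ln\max\{x,1\}$.

Fix a partition of $[n]$ into nonempty \emph{blocks} $B_1,\dots,B_k$. For $X\in\sym^n$, let $X_{ij}$ be the submatrix with rows $B_i$ and columns $B_j$. The \emph{block support} of a psd matrix $X$ is
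\[
\BS(X)\define\{i\in[k]:X_{ii}\neq0\}.
\]
All rows of $X$ in the other blocks vanish. The reader may keep in mind the case $k=n$, in which $|\BS(X)|$ is the number of nonzero rows.

We consider systems
\[
\Sigma:\quad A(y)\define A_0-\sum_{l=1}^N y_lA_l\succeq0
\]
with $A_0,\dots,A_N\in\sym^n$. These matrices need not be block-diagonal. The system is \emph{weakly feasible} if $A(y)+\eps\id\succeq0$ is feasible for all $\eps>0$, and \emph{strongly infeasible} otherwise. (The latter is called weakly infeasible in~\cite{KPT}.) By the semidefinite Farkas lemma~\cite[Proposition~2.1]{KPT}, $\Sigma$ is strongly infeasible if and only if the alternative spectrahedron
\[
S(\Sigma)\define\{X\succeq0: A_0\bullet X=-1,\ A_l\bullet X=0\text{ for }l\in[N]\}
\]
is nonempty.

\begin{definition}
The \emph{principal subsystem} on $I\subseteq[k]$ is obtained by restricting $A(y)$ to the rows and columns in $\bigcup_{i\in I}B_i$. It is an \emph{IIS} if it is strongly infeasible and the subsystems on all proper subsets of $I$ are weakly feasible.

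A variable $y_l$ is \emph{local} if there are $i,j\in[k]$, possibly equal, such that $A_l$ vanishes outside the block positions $(i,j)$ and $(j,i)$. Otherwise it is \emph{linking}.
\end{definition}

By the Farkas lemma, $\BS(X)$ contains the index set of an IIS for every $X\in S(\Sigma)$.

\begin{definition}
For $w\in[0,1]^k$, the \emph{damping map} $\Delta_w:\sym^n\to\sym^n$ is given by
\[
\Delta_w(X)_{ii}=X_{ii},\qquad \Delta_w(X)_{ij}=\sqrt{w_iw_j}\,X_{ij}\quad(i\ne j).
\]
If all $w_i$ equal $\rho$, we write $\Delta_\rho$. The \emph{damped system} is $\Sigma_\rho:\Delta_\rho(A(y))\succeq0$.
\end{definition}

The map $\Delta_w$ is self-adjoint and preserves the trace. For $u\in\R^k$, let $D_u$ be the diagonal $n\times n$ matrix with entry $u_i$ throughout the block $B_i$.

\begin{definition}
A closed convex cone $\cK$ of psd matrices is \emph{scalable} if $D_uXD_u\in\cK$ for all $X\in\cK$ and all $u\in\R^k_{\ge0}$.
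\end{definition}

The cones of psd, doubly nonnegative and completely positive matrices are scalable.

\begin{lemma}\label{lem:damp}
If $\cK$ is scalable, then $\Delta_w(\cK)\subseteq\cK$ for all $w\in[0,1]^k$.
\end{lemma}

\begin{proof}
Since $\cK$ is closed, we may assume that all $w_i$ are positive. Let $u_1,\dots,u_k$ be independent, with $u_i=w_i^{-1/2}$ with probability $w_i$ and $u_i=0$ otherwise. Then $\Delta_w(X)$ is the expectation of $D_uXD_u$.
\end{proof}

In particular, $\Sigma_\rho$ is a relaxation of $\Sigma$.

\begin{remark}\label{rem:product}
Here is the classical bound. Let $k\ge2$, $\rho\in(0,1)$ and $Y\in S(\Sigma_\rho)$, so that $\Delta_\rho(Y)\in S(\Sigma)$. Set $t=1+\lceil\rho(k-1)\rceil$ and $\rho'=(t-1)/(k-1)\ge\rho$. The average of the restrictions of $\Delta_{\rho/\rho'}(Y)$ to all sets of $t$ blocks is $\frac tk\Delta_\rho(Y)$. By Carath\'eodory's theorem, some conic combination of $N+1$ of these restrictions lies in $S(\Sigma)$. This yields an IIS with at most $(N+1)t$ blocks.
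\end{remark}

\section{Sparse Points of Spectrahedra}\label{sec:sparse}

For $\varphi\ge0$ and $M\ge1$, define
\[
\sigma(\varphi,M)\define\varphi+M\Big(7+\ln_+\frac{\varphi}{M}\Big).
\]
Note that $\sigma(\varphi,M)\le2\varphi+7M$.

\begin{theorem}\label{thm:sparse}
Let $\cK$ be a scalable cone and $\cA:\sym^n\to\R^M$ a linear map, $M\ge1$. Let $Y^0\in\cK$ and $w^0\in[0,1]^k$, and set $b=\cA(\Delta_{w^0}(Y^0))$ and $\varphi=\sum_iw_i^0$. Then
\[
s\define\min\{|\BS(X)|:X\in\cK,\ \cA(X)=b\}
\]
satisfies the following bounds.
\begin{enumerate}
\item[(a)] $s\le\sigma(\varphi,M)$.
\item[(b)] $s\le\sum_{i}(w^0_i)^\gamma+\dfrac{2M}{1-\gamma}$ for every $\gamma\in(0,1)$.
\item[(c)] For every $\xi>0$ there is $c>0$, depending only on $\xi$, such that $\varphi\le cM$ implies $s\le(2+\xi)M$.
\end{enumerate}
\end{theorem}

If $k=n$ and $\cK$ is the psd cone, then $Z\in\Delta_w(\cK)$ if and only if $Z$ is psd and $Z\succeq\diag((1-w_i)Z_{ii})$. This gives the version stated in the introduction.

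For the proof, we regard $w_i$ as the extent to which block $i$ is in use, and we let both $Y$ and $w$ vary. A \emph{state} is a pair $(Y,w)\in\cK\times[0,1]^k$. Throughout, $Z=\Delta_w(Y)$, $\eps\in[0,1)$ and $\gamma=1-\eps$. For parameters $\theta,\mu>0$, consider
\begin{equation}\label{eq:psi}
\Psi_\eps(Y,w)\define\sum_{i=1}^kw_i^{\gamma}+\theta\tr Z+\mu\,\|\cA(Z)-b\|^2.
\end{equation}
Treating the equations by a penalty avoids the need for a constraint qualification.

Given a state, let
\[
F\define\{i:0<w_i<1\},\qquad O\define\{i:w_i=0\}.
\]
Let $Z^{[i]}\in\cK$ be the matrix that agrees with $Z$ in block position $(i,i)$ and vanishes elsewhere. Let $E\subseteq\R^M$ be the span of the vectors $\cA(Z^{[i]})$, $i\in O$.

\begin{lemma}\label{lem:curves}
Let $\eps\in(0,1)$, and let $(Y,w)$ be a state with $\eps|F|>2(M-\dim E)$. Then there are $r$ smooth curves $t\mapsto(Y(t),w(t))$ of states, $1\le r\le k$, which are defined near $t=0$ and pass through $(Y,w)$ at $t=0$, with the following property. The coefficients of $t^2$ in the Taylor expansions of $\Psi_\eps$ along these curves sum to at most
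\[
\frac{\gamma}{1+\gamma}\big(2(M-\dim E)-\eps|F|\big)<0.
\]
\end{lemma}

\begin{proof}
We identify $\R^F$ with a coordinate subspace of $\R^k$ and set $\kappa\define2\gamma/(1+\gamma)$.

\emph{The directions.} For $\delta\in\R^F$, define $L(\delta)\in\sym^n$ by
\[
L(\delta)_{ii}=\kappa\delta_iZ_{ii},\qquad L(\delta)_{ij}=(\delta_i+\delta_j)Z_{ij}\quad(i\ne j).
\]
The subspace $H\define\{\delta\in\R^F:\cA(L(\delta))\in E\}$ has codimension $p\le M-\dim E$, and dimension $r\define|F|-p\ge1$. Equip $\R^F$ with the inner product $\sum_{i\in F}w_i^\gamma\delta_i\delta_i'$. Choose an orthonormal basis $\delta^1,\dots,\delta^{r+p}$ whose first $r$ vectors span $H$, and put
\[
R\define\frac1r\sum_{l=r+1}^{r+p}\delta^l(\delta^l)\T.
\]
Since the basis is orthonormal,
\begin{equation}\label{eq:diagonal}
\sum_{l=1}^r\big(\delta^l(\delta^l)\T+R\big)=\sum_{l=1}^{r+p}\delta^l(\delta^l)\T\quad\text{is a diagonal matrix,}
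\end{equation}
with entries $w_i^{-\gamma}$ for $i\in F$. Moreover, $\sum_{i\in F}w_i^\gamma R_{ii}=p/r$.

\emph{The curves.} Fix $\delta\in\{\delta^1,\dots,\delta^r\}$. Since $\delta\in H$, there are numbers $\eta_i$, $i\in O$, such that
\[
Z'\define L(\delta)+\sum_{i\in O}\eta_iZ^{[i]}\quad\text{satisfies}\quad\cA(Z')=0.
\]
For $i\notin O$, set $\eta_i\define\kappa\delta_i$. Define
\[
G(t)\define(\ones+t\delta)(\ones+t\delta)\T+t^2R,\qquad
u_i(t)\define\sqrt{\frac{1+t\eta_i}{G_{ii}(t)}},
\]
and let
\[
Y(t)_{ij}\define u_i(t)\,u_j(t)\,G_{ij}(t)\,Y_{ij},\qquad w_i(t)\define\frac{w_i}{u_i(t)^2}.
\]

We check that these are states for small $|t|$. If $p\ge1$, then $G(t)$ is the average of $vv\T$ over the $2p$ positive vectors
\[
v=\ones+t\delta\pm t\sqrt{p/r}\,\delta^l,\qquad r<l\le r+p.
\]
If $p=0$, it equals $vv\T$ for $v=\ones+t\delta$. Since $\cK$ is scalable, $Y(t)\in\cK$. Furthermore, $w_i(t)=w_i$ for $i\notin F$, and $w_i(t)\in(0,1)$ for $i\in F$ by continuity.

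\emph{The last two terms of \eqref{eq:psi}.} We have $\sqrt{w_i(t)}\,u_i(t)=\sqrt{w_i}$ for all $i$. Hence $\Delta_{w(t)}(Y(t))$ has off-diagonal blocks $G_{ij}(t)Z_{ij}$ and diagonal blocks $(1+t\eta_i)Z_{ii}$. It thus equals $Z+tZ'+t^2Z''$, where
\[
Z''_{ii}=0,\qquad Z''_{ij}=(\delta_i\delta_j+R_{ij})Z_{ij}\quad(i\ne j).
\]
As $\tr Z''=0$ and $\cA(Z')=0$, the last two terms of \eqref{eq:psi} contribute
\[
2\mu\,\langle\cA(Z)-b,\cA(Z'')\rangle
\]
to the coefficient of $t^2$. By \eqref{eq:diagonal}, the matrices $Z''$ of the $r$ curves sum to zero. So do these contributions.

\emph{The first term of \eqref{eq:psi}.} For $i\in F$,
\[
\ln\frac{w_i(t)}{w_i}=(2-\kappa)\delta_i\,t+\Big(R_{ii}-\delta_i^2+\frac{\kappa^2}{2}\delta_i^2\Big)t^2+O(t^3).
\]
The choice of $\kappa$ gives $\frac12\kappa^2+\frac12\gamma(2-\kappa)^2=\frac{2\gamma}{1+\gamma}$. Therefore the coefficient of $t^2$ in $w_i(t)^\gamma$ is
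\[
\gamma w_i^\gamma\Big(R_{ii}-\frac{1-\gamma}{1+\gamma}\,\delta_i^2\Big).
\]
Summing over $i\in F$ and over the $r$ curves yields
\[
\gamma\Big(p-\frac{1-\gamma}{1+\gamma}\,r\Big)=\frac{\gamma}{1+\gamma}\big(2p-\eps|F|\big).
\]
The claim follows from $p\le M-\dim E$.
\end{proof}

The function $\Psi_\eps$ is continuous, and its sublevel sets are compact because $\tr Z=\tr Y$. Let $V(\eps)$ be its minimum over all states. The function $V$ is continuous on $[0,1)$, since $w_i^{1-\eps}$ is continuous in $\eps$ uniformly in $w_i\in[0,1]$.

\begin{lemma}\label{lem:min}
Let $\eps\in(0,1)$. Every minimizer of $\Psi_\eps$ satisfies $|F|\le2M/\eps$. Moreover, if for some fixed $\theta$ we have $V(\eps)\le\beta$ for all $\mu>0$, then $s\le\beta+2M/\eps$.
\end{lemma}

\begin{proof}
Along a smooth curve through a minimizer, the coefficient of $t^2$ is nonnegative. So Lemma~\ref{lem:curves} gives $|F|\le2(M-\dim E)/\eps$.

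The off-diagonal blocks $Z_{ij}$ with $i\in O$ vanish. Thus $Z=\hat Z+\sum_{i\in O}Z^{[i]}$, where $\hat Z\in\cK$ is supported outside $O$. Take a basic optimal solution of the linear program
\[
\min\Big\{\sum_{i\in O}c_i\tr Z^{[i]}:\ \sum_{i\in O}c_i\,\cA(Z^{[i]})=\sum_{i\in O}\cA(Z^{[i]}),\ c\ge0\Big\}.
\]
It has at most $\dim E$ nonzero entries. The matrix $X_\mu\define\hat Z+\sum_{i\in O}c_iZ^{[i]}\in\cK$ satisfies $\cA(X_\mu)=\cA(Z)$ and $\tr X_\mu\le\tr Z$. At most $\beta$ indices have $w_i=1$, so
\[
|\BS(X_\mu)|\le\beta+|F|+\dim E\le\beta+2M/\eps.
\]
Furthermore, $\tr X_\mu\le\beta/\theta$ and $\|\cA(X_\mu)-b\|^2\le\beta/\mu$. Hence the $X_\mu$ have an accumulation point $X\in\cK$ as $\mu\to\infty$, and $\cA(X)=b$. The bound on the block support passes to the limit.
\end{proof}

This already implies part~(b). For the other parts, we increase $\eps$ gradually. Consider any state with $|F|\le2M/\eps$. The inequality $v\ln(1/v)\le\lambda v+e^{-1-\lambda}$, applied to $v=w_i^\gamma$, gives for all $\lambda\ge0$
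\begin{equation}\label{eq:deriv}
\frac{\partial\Psi_\eps}{\partial\eps}=\frac1\gamma\sum_{i\in F}w_i^\gamma\ln\frac1{w_i^\gamma}
\le\frac1\gamma\Big(\lambda\Psi_\eps+\frac{2M}{\eps}e^{-1-\lambda}\Big).
\end{equation}
The upper right Dini derivative $D^+V(\eps)$ is at most $\partial\Psi_\eps/\partial\eps$ at a minimizer. By Lemma~\ref{lem:min}, for $\eps\in(0,1)$,
\begin{equation}\label{eq:ode}
D^+V(\eps)\le\frac1\gamma\Big(\lambda V(\eps)+\frac{2M}{\eps}e^{-1-\lambda}\Big)\qquad\text{for all }\lambda\ge0.
\end{equation}
We integrate this inequality in a form that can be reused in Section~\ref{sec:alg}.

\begin{lemma}\label{lem:ode}
Let $\eps_1\in(0,1)$ and $\psi>0$. Let $V:[0,\eps_1]\to\R$ be right-continuous, and continuous apart from finitely many downward jumps. Suppose that $V(0)\le\psi$ and that \eqref{eq:ode} holds on $(0,\eps_1)$. Put $\ell(\eps)\define\ln\frac{2M\gamma}{\eps\psi}$.
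\begin{enumerate}
\item[(a)] If $(1-\eps_1)\ell(\eps_1)\ge1$, then $V(\eps_1)\le\frac{2M}{\eps_1}e^{-(1-\eps_1)\ell(\eps_1)}$.
\item[(b)] If $\eps_1=\frac12$, then $V(\frac12)\le\psi+M\big(3+\ln_+(\psi/M)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compare $V$ with
\[
U(\eps)\define\Big(\frac\psi\gamma\Big)^{\gamma}\Big(\frac{2M}{\eps}\Big)^{\eps}=\frac{2M}{\eps}e^{-\gamma\ell(\eps)},\qquad U(0)\define\psi.
\]
This function is continuous on $[0,1)$ and satisfies $U'=\ell U$. By the weighted inequality of arithmetic and geometric means, $U\le\psi+2M$.

The function $\ell$ decreases from $+\infty$ to $-\infty$, and $\gamma\ell$ decreases as long as it is positive. So there is a unique $\eps_0\in(0,1)$ at which $\gamma\ell=1$, and $\gamma\ell\ge1$ holds exactly on $(0,\eps_0]$. For $0<\eps<\min\{\eps_0,\eps_1\}$, use \eqref{eq:ode} with $\lambda=\gamma\ell-1$. Then $D^+V\le(\lambda V+U)/\gamma$, while $U'=(\lambda U+U)/\gamma$. Hence
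\[
D^+(V-U)\le\frac\lambda\gamma\,(V-U).
\]
The function $\lambda/\gamma$ is integrable at $0$, so $(V-U)\exp(-\int_0^\eps\lambda/\gamma)$ is nonincreasing. Thus $V\le U$ on $[0,\min\{\eps_0,\eps_1\}]$. This proves (a), and also (b) if $\eps_0\ge\frac12$.

If $\eps_0<\frac12$, use \eqref{eq:ode} with $\lambda=0$ from $\eps_0$ on. This gives
\[
V(\tfrac12)\le\psi+2M+\frac{2M}{e}\int_{\eps_0}^{1/2}\frac{d\eps}{\eps(1-\eps)}
=\psi+2M+\frac{2M}{e}\ln\frac{1-\eps_0}{\eps_0}.
\]
Since $\ell(\eps_0)=1/(1-\eps_0)\le2$, the last logarithm is at most $2-\ln2+\ln(\psi/M)$. Now (b) follows from $\frac2e(2-\ln2)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
At the state $(Y^0,w^0)$ the penalty vanishes. Hence, for all $\mu$,
\[
V(\eps)\le\sum_i(w_i^0)^\gamma+\theta\tr Y^0.
\]
Lemma~\ref{lem:min} and $\theta\to0$ give (b).

In particular, $V(0)\le\psi\define\varphi+\theta(1+\tr Y^0)$. Lemmas~\ref{lem:ode}(b) and~\ref{lem:min}, with $\eps=\frac12$, give $s\le\sigma(\psi,M)$. Letting $\theta\to0$ proves (a).

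For (c), fix $\eps_1<1$ with $2/\eps_1<2+\xi$. As $\psi/M\to0$, we have $\ell(\eps_1)\to\infty$. So there is $c>0$, depending only on $\xi$, such that for $\psi\le2cM$ Lemmas~\ref{lem:ode}(a) and~\ref{lem:min} yield
\[
s\le\frac{2M}{\eps_1}\big(1+e^{-(1-\eps_1)\ell(\eps_1)}\big)\le(2+\xi)M.
\]
If $\varphi\le cM$, then $\psi\le2cM$ for small $\theta$.
\end{proof}

All vertices of a polytope in standard form are sparse. The extreme points of a spectrahedron need not be, but the sparse ones suffice to generate all damped points.

\begin{corollary}\label{cor:extreme}
Let $P=\{X\succeq0:\cA(X)=b\}$ be bounded, where $\cA:\sym^n\to\R^M$ is linear. Let $Z\in P$ be of the form $\Delta_w(Y)$ with $Y\succeq0$. Then $Z$ is a convex combination of extreme points of $P$ whose block supports have size at most $\sigma(\sum_iw_i,M+1)$.
\end{corollary}

\begin{proof}
The set $Q$ of points in $P$ with block support of at most this size is compact. Append an arbitrary linear functional to $\cA$. By Theorem~\ref{thm:sparse}(a), it takes the same value at $Z$ as at some point of $Q$. So $Z$ cannot be strictly separated from $Q$, and it lies in the convex hull of $Q$. Every $X\in Q$ is a convex combination of extreme points of $P$. As these are psd, those with positive weight have block support contained in $\BS(X)$.
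\end{proof}

\section{Irreducible Infeasible Principal Subsystems}\label{sec:iis}

We now apply Theorem~\ref{thm:sparse} to the alternative spectrahedron.

\begin{theorem}\label{thm:helly}
Let $\Sigma$ have $k$ blocks, at most $m$ linking variables and any number of local variables, and let $\rho\in(0,1)$. If $\Sigma_\rho$ is strongly infeasible, then $\Sigma$ has an IIS with at most
\[
\sigma(\rho k,m+1)=\rho k+(m+1)\Big(7+\ln_+\frac{\rho k}{m+1}\Big)
\]
blocks. Equivalently, if all principal subsystems with at most this many blocks are weakly feasible, then so is $\Sigma_\rho$. The bounds (b) and (c) of Theorem~\ref{thm:sparse}, with $w_i^0=\rho$ and $M=m+1$, also apply to the smallest IIS.
\end{theorem}

\begin{proof}
Let
\[
\cK\define\{X\succeq0:A_l\bullet X=0\text{ for all local variables }y_l\}.
\]
If $A_l$ is supported in the positions $(i,j)$ and $(j,i)$, then $A_l\bullet D_uXD_u=u_iu_j\,A_l\bullet X$. So $\cK$ is scalable. Let $Y^0\in S(\Sigma_\rho)$. For a local variable, $\Delta_\rho(A_l)$ is a positive multiple of $A_l$, and hence $Y^0\in\cK$. Since $\Delta_\rho$ is self-adjoint, $\Delta_\rho(Y^0)\in S(\Sigma)$.

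Let $\cA$ consist of the inner products with $A_0$ and with the matrices of the linking variables, padded with zeros to $m+1$ components. Every $X\in\cK$ with $\cA(X)=\cA(\Delta_\rho(Y^0))$ lies in $S(\Sigma)$. The claims follow from Theorem~\ref{thm:sparse}.
\end{proof}

For $\rho$ close to $1$, we obtain a structural statement about IISs.

\begin{theorem}\label{thm:iis}
Let $\Sigma$ be an IIS with at most $m$ linking variables and $k>8(m+1)$ blocks. Then $\Sigma_\rho$ is weakly feasible for $\rho=1-8(m+1)/k$.
\end{theorem}

\begin{proof}
Otherwise, Theorem~\ref{thm:helly} with bound (b) and $\gamma=\frac12$ gives an IIS with at most $k\sqrt\rho+4(m+1)$ blocks. Since $\sqrt\rho<1-4(m+1)/k$, this is a proper subsystem of $\Sigma$, a contradiction.
\end{proof}

For $\rho$ close to $0$, we obtain a Helly theorem in which the size of the subsystems does not depend on $n$. It allows convex side constraints on the variables.

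\begin{corollary}\label{cor:dimfree}
Let $A(y)$ be a pencil of order $n$ in $m$ variables, let $C\subseteq\R^m$ be nonempty, compact and convex, and let $\xi>0$. Assume that the diagonal entries of $A(y)$ are at most $1$ on $C$. If every principal subsystem of order at most $\sigma(1/\xi,m+1)$ has a solution in $C$, then $A(y)\succeq-\xi n\id$ for some $y\in C$.
\end{corollary}

\begin{proof}
Take $k=n$ and $\rho=1/(1+\xi n)$, so that $\rho n\le1/\xi$. Suppose that $\Sigma_\rho$ has no solution in $C$. By the minimax theorem, there is $Y^0\succeq0$ with $A(y)\bullet\Delta_\rho(Y^0)<0$ for all $y\in C$. Theorem~\ref{thm:sparse}(a) gives a psd matrix $X$ with at most $\sigma(1/\xi,m+1)$ nonzero rows and $A(y)\bullet X<0$ for all $y\in C$. This contradicts the hypothesis.

Hence $\Delta_\rho(A(y))\succeq0$ for some $y\in C$. The matrix $\rho^{-1}\Delta_\rho(A(y))$ equals $A(y)$ plus $\xi n$ times its diagonal part, and that part is at most $\id$.
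\end{proof}

The same proof, with $\cK$ the completely positive cone, gives the analogous statement for copositive matrices.

The following systems show that both the term $\rho k$ and a term linear in $m$ are necessary.

\begin{example}\label{ex:lower}
Let $\rho\in(0,1)$ and $k=n=r_0+\dots+r_g$, with $g\le m$ and all $r_j\ge1$. Define
\[
s_j\define1+\lceil\rho(r_j-1)\rceil,\qquad T_j\define(s_j-1)\id-J\in\sym^{r_j},
\]
and consider
\[
\Sigma:\quad\diag(y_0T_0,\dots,y_gT_g)\succeq0,\qquad\text{where }y_0\define1-y_1-\dots-y_g.
\]
The all-ones vector is an eigenvector of $\Delta_\rho(T_j)$ with eigenvalue $s_j-2-\rho(r_j-1)<0$. So there are psd matrices $X_j$ with $\Delta_\rho(T_j)\bullet X_j=-1$. Their direct sum lies in $S(\Sigma_\rho)$, and hence $\Sigma_\rho$ and $\Sigma$ are strongly infeasible.

All principal submatrices of $T_j$ of order less than $s_j$ are psd. A subsystem with fewer than $s_j$ rows of $T_j$ is therefore satisfied by $y_j=1$ and $y_i=0$ for $i\ne j$. Thus every IIS has at least $s_0+\dots+s_g$ rows.

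Note that $s_j\ge\rho r_j$, and that $s_j=r_j$ whenever $r_j\le q\define\lceil1/(1-\rho)\rceil$. In particular, take $g=m$, all $r_j$ equal to some $r\ge2$, and $\rho=1-1/r=1-(m+1)/k$. Then $\Sigma$ is an IIS, while $\Sigma_\rho$ is strongly infeasible. So the constant $8$ in Theorem~\ref{thm:iis} cannot be replaced by $1$.
\end{example}

Let $h(k,m,\rho)$ be the largest size of a smallest IIS, among all systems $\Sigma$ with $k$ blocks and at most $m$ linking variables for which $\Sigma_\rho$ is strongly infeasible.

\begin{corollary}\label{cor:sharp}
For all $k\ge1$, $m\ge0$ and $\rho\in(0,1)$,
\[
\min\big\{k,\ \max\{\rho k+m,\,2m\}\big\}\ \le\ h(k,m,\rho)\ \le\ \min\big\{k,\ \sigma(\rho k,m+1)\big\}.
\]
In particular, $h(k,m,\rho)=\Theta(\min\{k,\rho k+m+1\})$ with absolute constants. Moreover,
\[
h(k,m,\rho)=
\begin{cases}
(1+o(1))\,\rho k&\text{as }(m+1)/(\rho k)\to0,\\
(1+o(1))\min\{k,2m\}&\text{as }(\rho k+1)/m\to0.
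\end{cases}
\]
\end{corollary}

\begin{proof}
If $k\le q(m+1)$, choose all $r_j\le q$ in Example~\ref{ex:lower}. This gives $h=k$. Otherwise, choose $g=m$ and $r_1=\dots=r_m=q$. This gives $h\ge qm+\rho(k-qm)$. The lower bound follows from $q\ge2$ and $(1-\rho)q\ge1$. The remaining claims follow from $h\ge1$ and Theorem~\ref{thm:helly}, where the last case uses bound~(c).
\end{proof}

\section{Computing Sparse Certificates}\label{sec:alg}

The proof of Theorem~\ref{thm:sparse} only needs states at which the curves of Lemma~\ref{lem:curves} give no improvement. Such states can be reached by local search. We count arithmetic operations, comparisons and real powers at unit cost.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:sparse}, assume that $\tr Y^0=1$ and that the components of $\cA$ are inner products with matrices of operator norm at most $1$. Given $\cA$, $Y^0$, $w^0$ and $\alpha\in(0,1)$, one can deterministically compute $X\in\cK$ with
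\[
\|\cA(X)-b\|\le\alpha\qquad\text{and}\qquad|\BS(X)|\le\varphi+M\Big(17+3\ln_+\frac\varphi M\Big),
\]
using a number of operations that is polynomial in $n$, $M$ and $1/\alpha$.
\end{theorem}

\begin{proof}
We may assume $k\ge2$. Below, ``polynomial'' refers to $n$, $M$ and $1/\alpha$. Put $B=(k+2)^2$, $\theta=1$ and $\mu=B/\alpha^2$, and use the potential
\[
\Phi_\eps\define\Psi_\eps+|F|/k.
\]
Start at $(Y^0,w^0)$ with $\eps=0$, where $\Phi_0\le\varphi+2$. Raise $\eps$ successively to $2^{-j}$ for $j=\lceil\log_2k\rceil,\dots,1$. At each of these values, perform the following two steps, with priority to the first, until neither applies. Both decrease the potential. Each increase of $\eps$ adds at most $k$ to it, so $\Phi_\eps\le B$ and $\tr Y\le B$ throughout.

\emph{Rounding.} If some $w_i$ with $i\in F$ is within $\zeta$ of $0$ or $1$, round it and keep $Y$. This changes $Z$ by at most $B\sqrt\zeta$ in Frobenius norm and does not change its trace. It increases $w_i^\gamma$ by at most $\zeta$. For a suitable inverse polynomial $\zeta$, the increase of $\Psi_\eps$ is less than $1/k$, so $\Phi_\eps$ decreases. No index ever returns to $F$, so there are at most $k$ rounding steps.

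\emph{Descent.} Suppose $|F|>2M/\eps+1$. Construct the curves in the proof of Lemma~\ref{lem:curves}, with $E$ replaced by $\{0\}$ and $\eta_i=0$ for $i\in O$. Since $\gamma\ge\frac12$ and $\eps\ge\frac1{2k}$, the coefficient of $t^2$ on one of them is at most
\[
-\frac{\gamma\eps}{(1+\gamma)k}\le-\frac1{6k^2}.
\]
We have $w_i\in[\zeta,1-\zeta]$ for $i\in F$, and hence $|\delta_i^l|\le\zeta^{-1/2}$ and $R_{ii}\le\zeta^{-1}$. So for $|t|\le\zeta^2/10$ the curve consists of states with the same set $F$, and the third derivative of $\Psi_\eps$ along it is polynomially bounded. By Taylor's theorem, for a suitable inverse polynomial $t$, one of the steps $\pm t$ decreases $\Phi_\eps$ by an inverse polynomial amount. Since $0\le\Phi_\eps\le B$, the number of descent steps is polynomial.

It remains to bound the support. For $\eps\in[0,\frac12]$, let $V(\eps)$ be the value of $\Phi_\eps$ at the state reached after all stages with $2^{-j}\le\eps$. Before the first stage, $|F|\le k\le1/\eps$. Afterwards, $|F|\le4M/\eps+1\le6M/\eps$. By \eqref{eq:deriv}, Lemma~\ref{lem:ode} applies with $3M$ in place of $M$ and $\psi=\varphi+2$. Thus
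\[
V(\tfrac12)\le\varphi+2+3M\big(3+\ln_+(\varphi/M)\big).
\]

In the final state, at most $V(\frac12)$ indices have $w_i=1$, and $|F|\le4M+1$. By the usual elimination procedure for Carath\'eodory's theorem, replace $\sum_{i\in O}Z^{[i]}$ by a conic combination of at most $M$ of its terms with the same image under $\cA$. The resulting $X\in\cK$ has the stated support, and $\|\cA(X)-b\|^2\le B/\mu=\alpha^2$.
\end{proof}

The error $\alpha$ is harmless if the variables are bounded. Suppose that $\cA$ is given by $A_0,\dots,A_N$, and that $A(y)\bullet\Delta_\rho(Y^0)\le-\beta<0$ on a set of points with $\|y\|\le\Gamma$. For $\alpha<\beta/(1+\Gamma)$, the subsystem on $\BS(X)$ then has no solution in this set.

\section{Perspectives and Open Problems}

Corollary~\ref{cor:sharp} leaves a logarithmic gap in the additive term. We do not know whether $h(k,m,\rho)\le\rho k+O(m+1)$, or even whether the direct sums of Example~\ref{ex:lower} are extremal. The best constant in Theorem~\ref{thm:iis} lies between $1$ and $8$.

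The running time in Theorem~\ref{thm:alg} is polynomial in $1/\alpha$. For conflict analysis in mixed-integer semidefinite programming, which motivated~\cite{KPT}, one would like a method that is polynomial in $\log(1/\alpha)$ and takes long steps.

Finally, the cancellation in Lemma~\ref{lem:curves} uses that rows interact only in pairs. It would be interesting to know whether additive bounds also hold for linear families of polynomials of higher degree, where subsystems arise by setting variables of the polynomials to zero.

\section{Conclusions}

In the principal submatrix model, the size of an IIS is not bounded in terms of the number of variables alone. Once the margin of infeasibility is measured by damping, the worst-case size of a smallest IIS is, up to a constant factor and the trivial bound $k$, the sum of its values for a single matrix and for a linear system. In particular, an IIS with many more blocks than linking variables is always close to being weakly feasible.

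\end{document}
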